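# The Last-Step Principle: Implementation under Unawareness and Optimal Auctions with Dispersed Awareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a designer can achieve when she controls the order in which agents become aware of things. Type spaces are finite, values are private, utilities are quasilinear, and agents do not anticipate becoming aware of more. We characterize the social choice functions that are implementable in conditional ex-post equilibrium with arbitrarily small error probability. An agent who lacks part of the pooled awareness imposes incentive constraints only on what he learns in the last step by which his awareness is raised. When awareness is dispersed, so that no agent holds all of it, these are the only constraints and implementation is exact. For independent values and Bayesian incentives at each awareness profile, we find the maximal auction revenue under ex-post participation. One auction attains it at all dispersed profiles, without a prior over awareness. At those profiles, the rents needed for efficiency and the welfare cost of budget balance are bounded by the payoff effects of the last steps. Our mechanisms promise subsidies at the profiles that are not dispersed.

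## 1. Introduction

Private information limits what institutions can do. A seller must leave rents to her buyers, and an efficient decision often cannot be financed without a subsidy or coercion. These limits arise because an agent who is asked for information understands how his answer will be used. In complex transactions, however, agents are unaware of some of the things that matter to them. An agent cannot tailor today's answer to a question of which he has no conception. In this paper, we determine how much of the incentive problem remains.

Pram and Schipper (2025) introduced general mechanism design under unawareness. In their mechanisms, agents report their payoff types, the designer announces the pooled awareness level, and agents elaborate on their reports. Suitable transfers then implement efficient outcomes in conditional dominant strategies. They leave optimal mechanism design open, and Francetich and Schipper (2025) also list the multi-agent problem as open.

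We keep their model of payoff types and unawareness, and observe that the designer need not announce everything at once. She can raise an agent's awareness by one step, ask for his elaborated type, and then take another step. At each step, the agent believes that he has heard everything. His incentives therefore come from the rules that would apply if this were so. If a further step follows, the designer has obtained his previous answer at no cost. Only what he learns in the *last* step remains private.

Three difficulties stand between this observation and a theory. First, optimality must be established against all mechanisms, including those that choose each disclosure in the light of earlier answers. Second, the rules at different awareness levels must fit together. An agent needs an explanation, within his own awareness, for the questions he has been asked. An agent who already holds all the pooled awareness, whom we call an *expert*, must not gain by feigning unawareness. Third, a seller who is herself unaware has no evident prior over awareness with which to compute expected revenue.

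Theorem 1 characterizes implementation in conditional ex-post equilibrium, up to an arbitrarily small probability of error. Two conditions are necessary and sufficient. For some order of disclosure, no agent may gain by misreporting his last step, which for an expert means his whole type. In addition, no expert may gain by concealing awareness. We call awareness *dispersed* if there is no expert. This is the case when the designer is more aware than every agent, or when every agent has something to learn from the others. Theorem 2 shows that on dispersed profiles, the last-step condition alone characterizes exact implementation. In particular, no constraint links one dispersed profile to another.

Theorem 3 concerns auctions with independent values and ex-post participation. Incentives are Bayesian with respect to payoff types and must hold at every awareness profile. The maximal revenue at a profile is the expected largest positive *last-step virtual value*, maximized over adaptive orders of disclosure. A dynamic program finds the best order. A single auction attains this maximum at all dispersed profiles, so on these profiles the third difficulty disappears. The gain over announcing the pooled level at once can be an arbitrarily large factor.

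Theorem 4 returns to efficiency, in conditional dominant strategies and with ex-post participation. At dispersed profiles, efficiency requires leaving each agent no more than the payoff effect of his last step. Alternatively, the budget can be balanced exactly at a welfare loss no larger than the sum of these effects. The conflicts identified by Green and Laffont (1979) and Myerson and Satterthwaite (1983) are thus confined to one step of awareness, however much private information agents have in total.

The mechanisms that achieve this subsidize experts whenever there are any. We show that no auction can in general be optimal at all profiles. For priors under which experts have positive probability, we bound the loss of our auction but do not find the exact optimum.

Section 2 presents the model and an example. Section 3 characterizes implementation. Section 4 derives the optimal auction, and Section 5 treats budget balance and participation. Section 6 discusses the assumptions.

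### 1.1 Related Literature

Our model is that of Pram and Schipper (2025), which builds on Heifetz, Meier, and Schipper (2006, 2013). We also borrow their idea of a recursively defined reward for raising awareness. They report a revelation principle proved in a separate note, which we do not use. Section 2.2 shows that restricting attention to their dynamic direct elaboration mechanisms entails a loss of generality.

Li and Schipper (2026) study which characteristics a fully aware seller discloses before a second-price auction with entry fees. We optimize over all mechanisms and impose participation ex post. Francetich and Schipper (2025) study screening by an unaware principal, and Herweg and Schmidt (2020) study procurement with unforeseen design flaws. In Piermont (2024), awareness also moves in steps, but from an expert to a decision maker. His monotonicity condition is a counterpart of our no-concealment condition, which is in the tradition of Green and Laffont (1986). That an agent's unawareness can save a principal information rents appears in the moral hazard model of von Thadden and Zhao (2012).

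In sequential screening, agents foresee the arrival of information and earn rents on what they know *first* (Courty and Li, 2000; Eső and Szentes, 2007). Ex-post participation can eliminate the gain from asking them early (Krähmer and Strausz, 2015). Under unawareness, rents attach to what is learned last, and the gain survives ex-post participation.

Several other ideas have precedents. Eliaz and Spiegler (2006) use contract terms that a naive agent wrongly expects to apply. Zhang and Conitzer (2021) compute dynamic mechanisms for a myopic agent. Here the agent's horizon is his privately known awareness, and the designer chooses how it expands. Our requirement that agents can explain what they observe resembles the innocent explanations of Akbarpour and Li (2020). Virtual values and ironing are due to Myerson (1981); see Elkind (2007) for finite supports. Our efficient transfers are those of Groves (1973), normalized at a worst type as in Krishna and Perry (1998).

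## 2. Model

### 2.1 Payoff Types with Unawareness

Awareness levels form a finite lattice $(L,\le)$ with least element $\underline\ell$. We write $k\lessdot k'$ if $k<k'$ and no level lies strictly between them, and we call this a *step*. A *maximal chain* from $k$ to $k'$ is a sequence of steps leading from $k$ to $k'$.

There are agents $i=1,\dots,n$, with $n\ge2$, and a designer indexed by $0$. Agent $i$ has disjoint, nonempty, finite payoff type spaces $T_i^k$, $k\in L$. For $k\le k'$, there is a surjective projection from $T_i^{k'}$ to $T_i^k$, written $t_i\mapsto t_i|k$. Projections commute, and the projection of a space to itself is the identity. An agent with type $t_i$ and awareness level $k$ perceives his type to be $t_i|k$. Let $\boldsymbol T^k=\prod_iT_i^k$.

At level $k$ there is a finite set $X^k$ of allocations, with $X^k\subseteq X^{k'}$ for $k\le k'$. An *outcome* $y=(x,\tau_1,\dots,\tau_n)$ consists of an allocation and transfers to the agents. For $x\in X^k$ and $t_i\in T_i^k$, utility is
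$$u_i(y,t_i)=v_i(x,t_i)+\tau_i .$$
There is a status quo $x^0\in X^{\underline\ell}$ that every type values at zero. For $\boldsymbol t\in\boldsymbol T^k$, let
$$W(\boldsymbol t)=\max_{x\in X^k}\sum_i v_i(x,t_i)\ge0,$$
and fix a maximizer $x(\boldsymbol t)$.

An *awareness profile* $\boldsymbol\ell=(\ell_0,\dots,\ell_n)$ lists the privately known initial awareness levels. The designer has no awareness of her own if $\ell_0=\underline\ell$. The *pooled level* is $\ell^*=\ell_0\vee\dots\vee\ell_n$. An agent $i\ge1$ is an *expert* if $\ell_i=\ell^*$. The profile is *dispersed* if no agent is an expert.

A *state* is a pair $(\boldsymbol\ell,\boldsymbol t)$ with $\boldsymbol t\in\boldsymbol T^{\ell^*}$. A *social choice function* $f$ assigns to each state an outcome with allocation in $X^{\ell^*}$. An outcome is *efficient* at a state if its allocation attains $W(\boldsymbol t)$. It satisfies *ex-post participation* if $u_i(y,t_i)\ge0$ for all $i$. Both properties are evaluated at the pooled level. Thus the designer cannot secure participation by hiding a defect from an agent.

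### 2.2 Failure of Immediate Pooling

**Example 1.** An object is for sale, and $L$ consists of the subsets of three items $\{a,b,c\}$. Bidder 2 has one type at each level and values the object at zero. Bidder 1's value is the sum of the contributions of the items of which he is aware. Item $a$ contributes $0$, item $b$ contributes $10$ or $30$, and item $c$ contributes $0$ or $2$. The four combinations are equally likely. Let $\ell_0=\emptyset$, $\ell_1=\{a\}$, and $\ell_2=\{b,c\}$. This profile is dispersed.

Suppose that the seller collects first reports and announces the pooled level. Bidder 1's first report carries no information, so she faces an ordinary buyer with value $10$, $12$, $30$, or $32$. Subject to participation, she can do no better than a price of $30$, which yields $15$.

Suppose instead that she mentions only $b$ and asks bidder 1 for his value. She promises to sell at a price of $30$, if he reports $30$, in the event that nothing further has been raised. He cannot conceive of anything further, so a truthful answer is optimal. She then mentions $c$ and sells the object at the value he has just reported. She has kept her promise, and he is willing to buy. Her expected revenue is $20$, out of an expected surplus of $21$.

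The order matters, since mentioning $c$ before $b$ yields only $15.5$. The gain can also be arbitrarily large. Let $c$ contribute zero, and let $b$ contribute one of $1,2,4,\dots,2^N$, with probability $2^{-j}$ of contributing at least $2^j$. Immediate pooling then yields $1$, while gradual disclosure yields $1+N/2$. $\square$

### 2.3 Mechanisms and Equilibrium

Every message has a level in $L$. A participant's *current level* is the join of his initial level and the levels of the messages he has received. He can send only messages whose level is at most his current level.

A *mechanism* begins with a random *seed*. It is drawn from a finite set with full support, independently of the state, and only the designer sees it. As a function of $\ell_0$, the seed, and all messages so far, the designer then does one of two things:

- She sends a message to one agent, who replies.
- She stops and selects an outcome with allocation in $X^k$, where $k$ is her current level.

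The messages that an agent has exchanged determine his admissible replies, and he can always send at least one of them. The number of rounds is bounded. Each agent observes only his own messages. Public announcements and simultaneous reports are special cases, so the mechanisms of Pram and Schipper (2025) are included.

An *information set* of agent $i$ consists of $\ell_i$, the messages he has exchanged, and his perceived type $t_i|k$, where $k$ is his current level. We call $k$ the level of the information set. A (pure) *strategy* selects a reply at every information set.

No current level ever exceeds the pooled level. An agent at level $k$ conceives only of states with pooled level at most $k$. Hence every state that he considers possible has pooled level exactly $k$. This is the sense in which he does not anticipate becoming aware of more.

**Definition 1.** A strategy profile $\sigma$ is a *conditional ex-post equilibrium* if the following holds for every agent $i$ and every information set $h$ of $i$ that $\sigma$ reaches at some state and seed. Let $k$ be the level of $h$.

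- **(E1)** $\sigma$ reaches $h$ at some state with pooled level $k$ and some seed.
- **(E2)** At every such state $(\boldsymbol\ell,\boldsymbol t)$ and seed, no change in $i$'s strategy from $h$ onward increases $u_i(\cdot,t_i)$.

The equilibrium is in *conditional dominant strategies* if, for every $i$, (E2) continues to hold when the other agents' strategies are replaced throughout by arbitrary ones.

The dominance requirement is that of Pram and Schipper (2025, Definition 3). Condition (E1) says that an agent never observes something that he regards as impossible in equilibrium. It prevents (E2) from holding vacuously. None of our necessity results uses it.

### 2.4 Gradual Elaboration Mechanisms

**Definition 2 (Plan).** A *plan* for the profile $\boldsymbol\ell$ is a decision tree that learns $\boldsymbol t\in\boldsymbol T^{\ell^*}$. It starts out knowing $t_i|\ell_i$ for every $i$. As a function of what it has learned, it selects an agent $i$ whose type it knows up to a level $k<\ell^*$, and a level $k'$ with $k\lessdot k'\le\ell^*$. It then asks for $t_i|k'$. It ends when it knows every type at level $\ell^*$.

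For a non-expert $i$, let $c_i(\boldsymbol t)\lessdot\ell^*$ be the level from which the plan takes his last step at $\boldsymbol t$. His *cell* is
$$C_i(\boldsymbol t)=\{t_i'\in T_i^{\ell^*}:\ t_i'|c_i(\boldsymbol t)=t_i|c_i(\boldsymbol t)\}.$$
For an expert, let $C_i(\boldsymbol t)=T_i^{\ell^*}$.

A plan is *simultaneous* if it brings every non-expert to within one step of $\ell^*$ before it takes anyone's last step. By the *random plan* we mean the lottery that draws, independently for each agent $i$, a uniform maximal chain from $\ell_i$ to $\ell^*$ and follows these chains whatever the answers.

**Definition 3 (Gradual Elaboration Mechanism).** A *gradual elaboration mechanism* proceeds as follows.

- *Reports.* Each agent is asked, by a message of level $\underline\ell$, to report a payoff type. A type in $T_i^k$ is a message of level $k$. The reported levels and $\ell_0$ form the *reported profile*.
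- *Questions.* The designer runs a plan for the reported profile, which may depend on the seed. A question names only a level $k'$ and is a message of that level. The answer must be a type in $T_i^{k'}$ that projects to the agent's previous report.
- *Stop.* The outcome is a function of the reported profile, the seed, and the final reports.

*Truth-telling* means always reporting the currently perceived type. Since projections commute, any sequence of admissible answers is the truthful sequence for the final report.

**Lemma 1.** *Consider a gradual elaboration mechanism.*

*(a) Suppose that a truthful agent is at an information set of level $k$ in a state with pooled level $k$. Whatever the others' strategies, either he is making his first report and is an expert, or the reported pooled level is $k$ and he is answering his last question.*

*(b) Suppose that for each $i$ and all $k_0<k$, the random plan is used with positive probability at some profile with $\ell_i=k_0$ and pooled level $k$. Then truth-telling satisfies (E1).*

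**Proof.** (a) At his first report, $\ell_i=k$. Otherwise he has just received a question of level $k$, so the reported pooled level is at least $k$. It cannot exceed the true pooled level $k$.

(b) An initial information set is reached at the profile in which everybody else has level $\underline\ell$. A later information set is determined by a maximal chain from $\ell_i$ to $k$ and a type in $T_i^k$. The random plan selects this chain with positive probability. $\square$

## 3. Implementation

A social choice function $f$ satisfies the *last-step condition* at $\boldsymbol\ell$ for a given plan if
$$u_i(f(\boldsymbol\ell,\boldsymbol t),t_i)\ \ge\ u_i(f(\boldsymbol\ell,t_i',\boldsymbol t_{-i}),t_i) \tag{LS}$$
for all $i$, all $\boldsymbol t\in\boldsymbol T^{\ell^*}$, and all $t_i'\in C_i(\boldsymbol t)$.

It satisfies *no concealment* if
$$u_i(f(\boldsymbol\ell,\boldsymbol t),t_i)\ \ge\ u_i(f(\boldsymbol\ell',t_i',\boldsymbol t_{-i}|k'),t_i) \tag{NC}$$
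whenever $i$ is an expert at the state $(\boldsymbol\ell,\boldsymbol t)$, the profile $\boldsymbol\ell'$ arises from $\boldsymbol\ell$ by lowering $\ell_i$, its pooled level is $k'$, and $t_i'\in T_i^{k'}$.

We call $f$ *virtually implementable* if, for every $\varepsilon>0$, some mechanism has a conditional ex-post equilibrium whose outcome at each state equals $f$ with probability at least $1-\varepsilon$.

**Theorem 1 (Last-Step Principle).** *A social choice function is virtually implementable if and only if it satisfies (NC) and, at every awareness profile, satisfies (LS) for some plan. In this case, truth-telling in gradual elaboration mechanisms virtually implements it.*

The necessity part rests on the fact that every mechanism contains a plan. For each pair $k<k'$, fix one maximal chain from $k$ to $k'$. Given $\ell^*$ and $k<\ell^*$, let $c(k)\ge k$ be the level that precedes $\ell^*$ on the fixed chain from $k$ to $\ell^*$.

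**Lemma 2.** *Fix a mechanism, a strategy profile, a seed, and an awareness profile. For a non-expert $i$, let $k_i(\boldsymbol t)$ be the highest level below $\ell^*$ that he holds during the play at $\boldsymbol t$. There is a plan such that, for all $\boldsymbol t$ and all non-experts $i$:*

*(a) $c_i(\boldsymbol t)=c(k_i(\boldsymbol t))$.*

*(b) For $t_i'\in C_i(\boldsymbol t)$, the plays at $\boldsymbol t$ and $(t_i',\boldsymbol t_{-i})$ agree up to and including the message that raises $i$ to $\ell^*$. If there is no such message, they agree throughout.*

**Proof.** The plan simulates the play. It maintains the property that it knows each agent's type up to his current level, which holds at the start. When a message raises agent $i$ from $k$ to $k'$, the plan questions him along the fixed chain from $k$ to $k'$. It then knows his information set and can compute his reply. When the mechanism stops, the plan takes each agent who is still below $\ell^*$ along the fixed chain to $\ell^*$. This gives (a).

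If $t_i'\in C_i(\boldsymbol t)$, then $t_i'$ and $t_i$ have the same projection to $k_i(\boldsymbol t)$. Until $i$ is raised to $\ell^*$, the two types therefore have the same information sets and send the same replies. Induction on the rounds gives (b). $\square$

**Proof of Theorem 1.** *Only if.* We first show that, for each seed, the outcome of a conditional ex-post equilibrium satisfies (LS) and (NC). Fix a state $(\boldsymbol\ell,\boldsymbol t)$ and use the plan of Lemma 2.

Let $i$ be a non-expert and $t_i'\in C_i(\boldsymbol t)$. If $i$ is never raised to $\ell^*$, the two outcomes in (LS) coincide. Otherwise, consider the information set at which he first has level $\ell^*$. From there on, he can behave as type $t_i'$ would. By Lemma 2(b), this produces the outcome at $(\boldsymbol\ell,t_i',\boldsymbol t_{-i})$. The true state has pooled level $\ell^*$, so (E2) applies to it and yields (LS).

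Let $i$ be an expert. Take $\ell_i'\le\ell_i$, let $\boldsymbol\ell'$ be the resulting profile and $k'$ its pooled level, and take $t_i'\in T_i^{k'}$. From his first information set on, $i$ can behave as he would with initial level $\ell_i'$ and type $t_i'$. By induction on the rounds, the others' levels stay at most $k'$, and the play is that of the state $(\boldsymbol\ell',t_i',\boldsymbol t_{-i}|k')$. Hence (E2) yields (LS) if $\ell_i'=\ell_i$ and (NC) if $\ell_i'<\ell_i$. If $i$ is never addressed, the outcomes being compared coincide.

Now let $f$ be virtually implementable, and choose $\varepsilon$ smaller than the reciprocal of the number of states. By the union bound, some seed produces $f$ at all states. Thus $f$ satisfies both conditions.

*If.* The designer tosses a coin that is independent of the reports. With probability $1-\varepsilon$, she runs a plan for which (LS) holds at the reported profile and implements $f$. With probability $\varepsilon$, she runs the random plan and implements the status quo without transfers. Lemma 1(b) gives (E1).

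In the second event, all agents are indifferent. In the first event, use Lemma 1(a). An agent making his first report is an expert. Against truthful opponents, each of his deviations leads to an outcome on the right-hand side of (LS) or (NC). An agent at a later information set is answering his last question. His admissible answers form $C_i(\boldsymbol t)$, and truthful opponents end with the reports $\boldsymbol t_{-i}$ whichever answer he gives. So (LS) gives (E2). $\square$

On dispersed profiles, we can dispense with both the error probability and (NC). The device is to use the remaining profiles to supply explanations and to reward the disclosure of awareness.

**Definition 4 (Completion).** Suppose that a plan and an outcome function are given for each dispersed profile. Their *completion* is the gradual elaboration mechanism that uses them whenever the reported profile is dispersed. At any other reported profile $\boldsymbol\ell$, with pooled level $k$, it runs the random plan. At the final reports $\boldsymbol t$, it selects $x(\boldsymbol t)$ and the transfers
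$$\tau_i=\sum_{j\ne i}v_j(x(\boldsymbol t),t_j)-\min_{t_i'\in T_i^k}W(t_i',\boldsymbol t_{-i})+b(k)\,\mathbf 1\{\ell_i=k\}. \tag{1}$$
The *bonus* is defined by $b(\underline\ell)=0$ and, for $k>\underline\ell$,
$$b(k)=M(k)+\max_{k'<k}b(k'). \tag{2}$$
Here $M(k)$ is the largest utility, bonuses excluded, that any type of level $k$ of any agent obtains from any outcome selected at a reported profile with pooled level at most $k$.

The number $M(k)$ is finite and depends only on levels up to $k$.

**Lemma 3.** *In any completion, truth-telling satisfies (E1), and its outcome is efficient and satisfies ex-post participation at all profiles that are not dispersed. Against arbitrary strategies of the others, it satisfies the inequality in (E2) at every first report. It also does so at every later information set whenever the reported profile is not dispersed.*

**Proof.** For $k_0<k$, consider the profile with $\ell_0=\underline\ell$, $\ell_i=k_0$, and all other agents at level $k$. It is not dispersed, because $n\ge2$. So Lemma 1(b) gives (E1).

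Fix a seed and a reported profile that is not dispersed and has pooled level $k$. The questions do not depend on the answers. Hence the others' final reports $\boldsymbol t_{-i}$ depend on $i$'s behavior only through his reported level. If his type is $t_i\in T_i^k$ and his final report is $\hat t_i$, his utility is
$$v_i(x(\hat t_i,\boldsymbol t_{-i}),t_i)+\sum_{j\ne i}v_j(x(\hat t_i,\boldsymbol t_{-i}),t_j)$$
plus terms that do not depend on $\hat t_i$. This is maximized at $\hat t_i=t_i$. His utility without the bonus is then $W(\boldsymbol t)-\min_{t_i'}W(t_i',\boldsymbol t_{-i})\ge0$. In particular, $M$ and $b$ are nonnegative. With Lemma 1(a), this proves all claims except that concealment is unprofitable.

An agent with initial level $k$ obtains at least $b(k)$ from truth-telling in every state with pooled level $k$. If he reports a level $k'<k$, his bonus is $0$ or $b(k')$. His utility is then at most $M(k)+b(k')$, which is at most $b(k)$ by (2). $\square$

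**Theorem 2.** *Let $g$ assign an outcome to every state with a dispersed profile. Some mechanism has a conditional ex-post equilibrium that yields $g$ with probability one at all these states if and only if, at every dispersed profile, $g$ satisfies (LS) for some plan. In this case, truth-telling in the completion is such an equilibrium. If the plans are simultaneous, it is in conditional dominant strategies.*

**Proof.** Necessity was shown, seed by seed, in the proof of Theorem 1. For sufficiency, Lemmas 1(a) and 3 leave one case: agent $i$ answers his last question and the reported profile is dispersed. Against truthful opponents, (LS) applies directly.

If the plan is simultaneous, all remaining questions are last questions and name the pooled level. So the others' final reports $\boldsymbol t_{-i}$ do not depend on $i$'s answer, whatever their strategies. The questions so far are those that the plan asks at $(t_i,\boldsymbol t_{-i})$. Thus (LS) applies against arbitrary strategies as well. $\square$

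To see how permissive this is, fix for each agent a level $c_i$ with $\ell_i\le c_i\lessdot\ell^*$. *Every* outcome function of the types $t_i|c_i$ satisfies (LS) for a simultaneous plan. No monotonicity condition or payment formula restricts it.

## 4. Optimal Auctions

There is one object, which the seller values at zero. At every level, she can keep it or give it to any bidder. Bidder $i$ has value $v_i(t_i)\ge0$ if he receives it and zero otherwise.

Types at the greatest level are drawn with full support, independently across bidders and independently of awareness. Distributions at lower levels are obtained by projection. Whoever is aware of a level knows the distributions at that level.

We now allow incentives to be Bayesian with respect to payoff types, while remaining free of beliefs about awareness. A *conditional Bayesian equilibrium* is defined as in Definition 1, with (E2) replaced by:

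- **(E2′)** For every awareness profile with pooled level $k$ at which $\sigma$ reaches $h$ with positive probability, no change in $i$'s strategy from $h$ onward increases his expected utility conditional on $h$ and that profile.

An *auction* is any mechanism together with a conditional Bayesian equilibrium that satisfies ex-post participation at every state and seed. Its *revenue at $\boldsymbol\ell$* is the expectation of $-\sum_i\tau_i$ given $\boldsymbol\ell$. Since (E2) implies (E2′), our upper bound also covers ex-post equilibria and dominant strategies.

We first recall ironed virtual values. Let $C$ be a set of types of one bidder at one level, endowed with the conditional prior. Let $w_1<\dots<w_m$ be the values of these types. Let $G_a$ be the probability of a value of at least $w_a$, and set $G_{m+1}=0$. Let $\bar R$ be the least concave function on $[0,1]$ that lies above $(0,0)$ and the points $(G_a,w_aG_a)$. A type $t\in C$ with value $w_a$ has virtual value
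$$\psi_C(t)=\frac{\bar R(G_a)-\bar R(G_{a+1})}{G_a-G_{a+1}} .$$
By concavity, this is nondecreasing in the value. The next lemma is the finite version of Myerson's (1981) argument.

**Lemma 4.** *Call winning probabilities $q:C\to[0,1]$ and payments $p:C\to\mathbb R$ feasible if, for all $t,t'\in C$,*
$$v(t)q(t)-p(t)\ge\max\{0,\ v(t)q(t')-p(t')\}.$$

*(a) If $(q,p)$ is feasible, then $\mathbb E[p]\le\mathbb E[\psi_Cq]$.*

*(b) If $q=Q\circ\psi_C$ for a nondecreasing $Q$, there is $p\ge0$ such that $(q,p)$ is feasible and $\mathbb E[p]=\mathbb E[\psi_Cq]$.*

**Proof.** (a) Averaging over types with equal values preserves feasibility and both expectations. So we may write $q_a,p_a$ for value $w_a$, and set $q_0=p_0=0$. Feasibility implies $d_a:=q_a-q_{a-1}\ge0$ and $p_a-p_{a-1}\le w_ad_a$. Summation by parts gives
$$\mathbb E[p]\ \le\ \sum_a d_aw_aG_a\ \le\ \sum_a d_a\bar R(G_a)\ =\ \mathbb E[\psi_Cq].$$

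(b) Here $d_a\ge0$ by monotonicity. Let $p_a=\sum_{e\le a}w_ed_e$. A bidder with value $w$ who reports $w_a$ obtains $\sum_{e\le a}(w-w_e)d_e$, so $(q,p)$ is feasible. The first inequality above is now an equality. If $\bar R(G_a)>w_aG_a$, then $a\ge2$ and $\bar R$ is affine on $[G_{a+1},G_{a-1}]$. The values $w_{a-1}$ and $w_a$ then have the same virtual value, so $d_a=0$. Hence the second inequality is an equality too. $\square$

Given a plan, bidder $i$'s *score* is his last-step virtual value $z_i(\boldsymbol t)=\psi_{C_i(\boldsymbol t)}(t_i)$. Define
$$V(\boldsymbol\ell)=\max_{\text{plans for }\boldsymbol\ell}\ \mathbb E\big[\max\{0,z_1(\boldsymbol t),\dots,z_n(\boldsymbol t)\}\big]. \tag{3}$$
If all bidders are experts, this is Myerson's formula.

**Theorem 3.** *In the independent private values setting of this section:*

*(i) At every awareness profile $\boldsymbol\ell$, the maximal revenue over all auctions is $V(\boldsymbol\ell)$.*

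*(ii) There is one auction, consisting of a gradual elaboration mechanism and truth-telling, whose revenue is $V(\boldsymbol\ell)$ at every dispersed profile.*

*(iii) Suppose that a simultaneous plan attains (3) at every dispersed profile, as is the case when $L$ is a chain. Then the auction in (ii) can be chosen to be in conditional dominant strategies.*

The difficulty in attaining (3) is that the best plan may finish with one bidder and use his score to decide how to question the others. His last answer then changes the scores against which he competes. Step 3 below shows that the optimality of the plan itself supplies the monotonicity needed for incentives.

**Proof.** *Step 1: Upper bound.* Fix an auction and a profile $\boldsymbol\ell$. For each seed, take the plan of Lemma 2 and its scores.

For a non-expert $i$, let his *record* consist of his cell $C$ and his messages up to and including the one that raises him to $\ell^*$. If there is no such message, include all his messages. For an expert, let the record consist of $C=T_i^{\ell^*}$ and the first message he receives, if any.

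The event that a given record occurs has the form $C\times E$, where $E$ is a set of pairs of opponents' types and seeds. For a non-expert, this follows from Lemma 2: replacing $t_i$ by another type in $C$ changes neither these messages nor the cell. For an expert, it holds because he has not yet moved. Conditional on the record, therefore, $t_i$ has the conditional prior on $C$ and is independent of the opponents' types and the seed.

Let $q(t_i)$ and $p(t_i)$ be his winning probability and expected payment conditional on the record and $t_i$. Participation gives $v_i(t_i)q(t_i)-p(t_i)\ge0$. If he has no information set of level $\ell^*$ in these plays, then $q$ and $p$ are constant on $C$. Otherwise, his first such information set is reached exactly on $\{t_i\}\times E$. There he can imitate any $t_i'\in C$ and obtain $(q(t_i'),p(t_i'))$, which by (E2′) is no better. In both cases, $(q,p)$ is feasible.

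Apply Lemma 4(a), average over records, and sum over bidders:
$$\text{revenue}\ \le\ \mathbb E\Big[\sum_iz_i\,\mathbf 1\{i\text{ wins}\}\Big]\ \le\ \mathbb E\big[\max\{0,z_1,\dots,z_n\}\big]\ \le\ V(\boldsymbol\ell). \tag{4}$$
The last inequality holds for each seed by (3).

*Step 2: An optimal plan.* Fix any profile $\boldsymbol\ell$. A *position* lists, for each bidder, either his latest report, if its level is below $\ell^*$, or a real number, his score. Experts have scores from the start. If all bidders have scores, let $J=\max\{0,z_1,\dots,z_n\}$. At any other position $N$, let
$$J(N)=\max_{\text{questions at }N}\ \mathbb E[J(N')]. \tag{5}$$
Here $N'$ replaces the questioned bidder's report by his answer, drawn from the prior conditional on that report. If the answer has level $\ell^*$, it is replaced by its score. The recursion defines $J$ for arbitrary real scores.

By independence, the conditional distribution of the types not yet fully learned depends only on the position. Backward induction therefore shows that $J(N)$ is the largest expectation of $\max\{0,z_1,\dots,z_n\}$ attainable from $N$. Choose a maximizing question at each position. The resulting plan attains (3). At the end, give the object to a bidder with the highest score if that score is positive, breaking ties by index.

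*Step 3: Monotonicity.* Fix a bidder $i$ and the *history* before his final report. For a non-expert, this means all reports made before his last answer. For an expert, it means the first reports of all other bidders. Let $N(z)$ be the position that results if he receives the score $z$. Let $Q(z)$ be the probability that he wins from $N(z)$ when the others answer truthfully.

At $N(z')$, the seller could ask the questions and select the winner that she would have chosen from $N(z)$. The expected score of the winner, counted as zero if there is none, would be $J(N(z))+(z'-z)Q(z)$. Hence
$$J(N(z'))\ \ge\ J(N(z))+(z'-z)Q(z).$$
Adding the same inequality with $z$ and $z'$ interchanged gives
$$(z'-z)\,(Q(z')-Q(z))\ge0.$$
Thus $Q$ is nondecreasing.

*Step 4: Payments.* The history determines $i$'s cell $C$. Conditional on the history, $t_i$ has the conditional prior on $C$ and is independent of the others' types. Apply Lemma 4(b) to $q=Q\circ\psi_C$. After the final report $t_i$, charge bidder $i$ the price $p(t_i)/q(t_i)$ if he wins and nothing otherwise. By full support, $q(t_i)>0$ whenever he wins. Feasibility and $p\ge0$ imply that $p=0$ where $q=0$, so his expected payment is always $p(t_i)$.

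Feasibility also has two further consequences. The price is at most $v_i(t_i)$, so ex-post participation holds. A truthful final report is optimal conditional on each history, and hence conditional on his information set and $\boldsymbol\ell$.

By Lemma 4(b), bidder $i$'s expected payment is $\mathbb E[z_i\mathbf 1\{i\text{ wins}\}]$. Total revenue is therefore $V(\boldsymbol\ell)$.

*Step 5: Part (ii).* Use Steps 2–4 at every dispersed profile and take the completion. Lemma 3 gives (E1). It also covers first reports and all profiles that are not dispersed. By Lemma 1(a), the only remaining case of (E2′) is a last answer at a dispersed profile, which Step 4 covers.

*Step 6: Part (i).* It remains to attain $V(\boldsymbol\ell^\circ)$ at a given profile $\boldsymbol\ell^\circ$ that need not be dispersed. Use Steps 2–4 if $\boldsymbol\ell^\circ$ is reported. At every other reported profile, use the random plan and keep the object. Make no transfers there, with one exception. If the reported profile differs from $\boldsymbol\ell^\circ$ only in that bidder $i$ reports a level $k>\ell_i^\circ$, pay him $\bar v_i(k)$, his largest value over all types of level at most $k$.

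For $k_0<k$, consider the two profiles with $\ell_i=k_0$, all other bidders at level $k$, and $\ell_0\in\{\underline\ell,k\}$. At least one differs from $\boldsymbol\ell^\circ$, so Lemma 1(b) gives (E1). Last answers matter only at $\boldsymbol\ell^\circ$, where Step 4 applies.

Consider the first report of a bidder $i$ with level $k$. Unless all other levels agree with $\boldsymbol\ell^\circ$ and $k\ge\ell_i^\circ$, every strategy gives him zero. Suppose that they agree.

- If $k>\ell_i^\circ$, truth-telling gives $\bar v_i(k)$. No deviation gives more, because prices are nonnegative and $\bar v_i$ is monotone.
- If $k=\ell_i^\circ$, concealment gives zero. By Step 4, truth-telling gives at least zero and is optimal among reports of level $k$.

Thus (E2′) holds, and so does participation.

*Step 7: Part (iii).* Take simultaneous optimal plans and allocate as in Step 2. All cells are fixed before any last answer is given. For fixed $\boldsymbol t_{-i}$ and a fixed cell of bidder $i$, whether he wins is therefore a nondecreasing function of his score. Apply Lemma 4(b) separately to each such pair. The resulting outcomes satisfy (LS) and participation, and they yield $V(\boldsymbol\ell)$. Theorem 2 gives conditional dominance. If $L$ is a chain, only one level lies one step below $\ell^*$, so all plans have the same cells and all are optimal. $\square$

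The rules in (ii) for a reported profile are computed by (1), (2), and (5) from the primitives at levels up to the reported pooled level. A seller can commit to this procedure without being able to describe those levels in advance.

**Example 1 (Continuation).** If $c$ is raised last, the values $10,12,30,32$ have scores $8,12,28,32$. If $b$ is raised last, they have scores $-10,-8,30,32$. Thus $V(\boldsymbol\ell)=20$, and no auction improves on the revenue obtained in Section 2.2.

The example also shows that (ii) cannot be extended to all profiles. Let $\boldsymbol\ell'$ differ from $\boldsymbol\ell$ in that bidder 1 is aware of all three items. Then $V(\boldsymbol\ell')=15$. An auction that earns $20$ at $\boldsymbol\ell$ has equality throughout (4). So at $\boldsymbol\ell$ it sells with probability one to the type with value $10$, at a price of at most $10$. At $\boldsymbol\ell'$, every type of bidder 1 can imitate this type and secure his value less $10$. Revenue at $\boldsymbol\ell'$ is then at most $10$. $\square$

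The conflict is small when experts are unlikely. Let $\bar v$ bound all values, and let $H$ be the largest number of steps in a chain in $L$.

**Corollary 1.** *Take any prior over awareness profiles, and let $\pi$ be the probability that there is an expert. The expected revenue of the auction constructed for Theorem 3(ii) is within $\pi(nH+1)\bar v$ of the supremum over all auctions.*

**Proof.** The auction is optimal at dispersed profiles. At other profiles, participation bounds the revenue of any auction by $\bar v$. In our auction, all transfers other than bonuses are nonpositive. For (1), this follows from $v_i\ge0$. Hence $M(k)\le\bar v$ and $b(k)\le H\bar v$, so revenue is at least $-nH\bar v$. $\square$

## 5. Budget Balance and Participation Constraints

We return to the general allocation problem of Section 2, with no assumptions on the distribution of types. For a dispersed profile, the payoff effect of agent $i$'s smallest possible last step is
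$$\delta_i(\boldsymbol\ell)=\min_{c:\ \ell_i\le c\lessdot\ell^*}\ \max\big\{v_i(x,t_i)-v_i(x,t_i'):\ x\in X^{\ell^*},\ t_i,t_i'\in T_i^{\ell^*},\ t_i|c=t_i'|c\big\}.$$
Let $\Delta(\boldsymbol\ell)=\sum_i\delta_i(\boldsymbol\ell)$.

**Theorem 4.** *For each of the following properties, there is a gradual elaboration mechanism with that property in which truth-telling is conditionally dominant and satisfies ex-post participation at every state.*

*(i) The outcome is efficient at every state. At dispersed profiles, agent $i$'s utility is at most $\delta_i(\boldsymbol\ell)$, so the budget surplus is at least $W(\boldsymbol t)-\Delta(\boldsymbol\ell)$.*

*(ii) At dispersed profiles, transfers sum to zero and total welfare is at least $W(\boldsymbol t)-\Delta(\boldsymbol\ell)$. Moreover, given shares $\alpha_i\ge0$ that sum to one, agent $i$'s utility there is at least $\alpha_i(W(\boldsymbol t)-\Delta(\boldsymbol\ell))$.*

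**Proof.** At each dispersed profile, use a simultaneous plan that first brings each agent to a level attaining the minimum in $\delta_i$. The cell $C_i$ then depends only on $t_i$. By Theorem 2 and Lemma 3, it suffices to specify outcomes at dispersed profiles that satisfy (LS), participation, and the stated bounds.

(i) Select $x(\boldsymbol t)$ and the transfers
$$\tau_i=\sum_{j\ne i}v_j(x(\boldsymbol t),t_j)-\min_{t_i'\in C_i}W(t_i',\boldsymbol t_{-i}).$$
The last term does not change when $i$'s report varies within his cell. So (LS) follows from the Groves argument in Lemma 3. Agent $i$'s utility is $W(\boldsymbol t)-\min_{t_i'\in C_i}W(t_i',\boldsymbol t_{-i})$. It lies in $[0,\delta_i]$, because changing $t_i$ within $C_i$ changes the welfare of every allocation by at most $\delta_i$. The budget surplus equals $W(\boldsymbol t)$ less the sum of utilities.

(ii) Let $\underline v_i(x)=\min_{t_i'\in C_i}v_i(x,t_i')$. By a fixed rule, choose an allocation $\hat x$ that maximizes $\sum_i\underline v_i(x)$ over $X^{\ell^*}$. Let $S$ be the maximum, and set
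$$\tau_i=\alpha_iS-\underline v_i(\hat x).$$
These transfers sum to zero. The outcome depends only on the cells, so (LS) holds with equality. Comparing $\hat x$ with the status quo gives $S\ge0$, and comparing it with $x(\boldsymbol t)$ gives $S\ge W(\boldsymbol t)-\Delta$. Agent $i$'s utility is at least $\alpha_iS$, which yields participation and both bounds. $\square$

The allocation in (ii) is exactly efficient whenever every inefficient allocation falls short of $W(\boldsymbol t)$ by more than $\Delta$. In particular, suppose that each agent has a possible last step that reveals nothing about his own valuations. Then $\Delta=0$, and efficiency, exact budget balance, and ex-post participation hold together at that profile.

The bound in (i) cannot be improved in general. In Example 1, an efficient mechanism always gives the object to bidder 1. In a conditional ex-post equilibrium, (LS) then makes his payment constant on each cell. Participation leaves the type with value $32$ a utility of at least $2=\delta_1$.

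The next example takes the subsidies at profiles with experts into account.

**Example 2.** A project has $m$ items, and $L$ is the lattice of their subsets. A type lists one coordinate for each item of its level, and projections delete coordinates. Changing one coordinate changes an agent's valuation of any allocation by at most $\eta$. All valuations lie in $[-B,B]$. Each agent is aware of each item independently with probability $\gamma\in(0,1)$, and the designer is aware of none.

An agent is an expert only if he is aware of every item of which a given other agent is aware. Hence the probability that there is an expert satisfies
$$\pi\le n\,\big(1-\gamma(1-\gamma)\big)^m .$$
At dispersed profiles, $\Delta\le n\eta$. In the mechanism of Theorem 4(i), $W\ge0$ implies $M(k)\le nB$, and so $b(k)\le mnB$. No agent's utility exceeds $(m+1)nB$. For any distribution of payoff types, the expected budget surplus is therefore at least
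$$\mathbb E[W]-n\eta-n^3(m+1)B\,\big(1-\gamma(1-\gamma)\big)^m .$$
For fixed $n$ and $\gamma$, and $B$ polynomial in $m$, the last term vanishes exponentially. The mechanism is efficient and satisfies ex-post participation in every state. Yet it leaves the agents expected rents of at most $n\eta+o(1)$ in total, although each valuation may range over an interval of length $m\eta$. $\square$

## 6. Discussion

The assumption that drives our results is that an agent does not expect to be surprised again. It is built into conditional dominance as defined by Pram and Schipper (2025). Our theorems show how much it permits once the designer controls the timing of disclosure. Like the surplus extraction theorem of Crémer and McLean (1988), they can be read as a prescription or as a reason to examine the assumptions. No agent in Theorems 3 and 4 regrets taking part, but he may regret an early answer. An agent who suspects that more is coming might shade that answer. We do not model such awareness of unawareness.

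We also assume that the designer can commit to a procedure and question agents privately. Truth-telling is sometimes only weakly optimal, and we make no claim that the equilibrium is unique. Our constructions, including their bonuses, depend on commitment to outcomes that agents consider possible but that may rarely occur.

Finally, experts retain their classical information rents and can earn more by threatening to conceal what they know. Theorem 1 describes these constraints in ex-post equilibrium, and Theorem 3(i) gives the best revenue at each profile taken alone. When a prior puts substantial weight on experts, the seller must trade off revenue across profiles, as Example 1 shows. The exact solution of that trade-off remains open.
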